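# The Worst-Case Rate Loss of Cluster-wise Certificates for Separable Control Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable control contraction metric is found by solving one state-dependent matrix inequality for the whole network. Scalable methods replace it with inequalities that each involve only the states of one cluster of nodes. This paper determines how much convergence rate that replacement can cost. Fix a connected undirected graph, symmetric bounds on the couplings, and clusters such that each node lies in some cluster together with its neighbours. The worst-case loss, over nodes of arbitrary dimension, equals the value of an explicit semidefinite program on the graph. A partition of unity achieves this value, and no choice of metric, differential feedback or polynomial degree improves on it. The loss is computed exactly for rings. For the clique decomposition of trees it is unbounded, although that decomposition is lossless for linear systems. A cubic example with three states per node attains the order of the loss on rings.

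## I. Introduction

Control contraction metrics turn the design of nonlinear tracking controllers into a convex problem [2]. Stein Shiromoto and Manchester [1] showed that a sum-separable metric, with multipliers that depend on neighbouring states, gives a feedback law that needs only nearest-neighbour communication. They also proposed to distribute the *search* for the metric by using sparse polynomial optimization [5]. In [4, Theorem 4] this proposal is developed for chordal graphs. The matrix inequality is split into one inequality per clique, each depending only on the states in that clique and next to it.

Two restrictions are therefore involved. The first is the separability of the metric, which is studied in [3]. The second is the splitting of the inequality. Feasibility of the pieces implies feasibility of the whole, and the question addressed here is how badly the converse fails.

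For constant matrices, the clique decomposition loses nothing [6]. This extends to positive definite polynomial matrices on compact sets when every piece may depend on *all* the variables [7]. When the variables are also split, a counterexample of Miller, Wang and Guo [8] shows that sparse sum-of-squares relaxations need not converge. Guo [9] recovers convergence under a commutation hypothesis. For affine matrices split one variable at a time, the matrix cube theorem [10] bounds the conservatism in terms of the ranks of the coefficients. These results do not say how the loss depends on the graph and on the clusters. Nor do they say whether a designer can avoid it by choosing another metric.

The contribution of this paper is an answer to both questions for undirected networks with bounded couplings. A number $\ell$ is computed from the coupling bounds and the clusters alone. Every solution of the inequality of [1] with rate $\lambda$ that respects these bounds has a cluster-wise certificate of rate $\lambda-\ell$. Conversely, there are networks, with nodes of large dimension, for which the Euclidean metric has rate $\lambda$ and no metric has a cluster-wise certificate of rate above $\lambda-\ell+\varepsilon$. If every coupling is bounded by $a$, the consequences are as follows.

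- The worst-case loss is positive unless one cluster is the whole network.
- On a ring with clusters of $r$ consecutive nodes, it equals $2a\big(1-\cos\frac{\pi}{r-1}\big)$.
- For the decomposition of [4] on a tree, it is at least $a(\sqrt\Delta-1)$ if some node has $\Delta$ neighbours that are not leaves.
- On expander graphs, it stays bounded away from zero even for clusters containing half of the nodes.

Several ingredients are borrowed. The upper bound is a form of the IMS localization formula [11]. Lemma 1 is a finite analogue of the link between positive kernels and operator norm localization [12]. The lower bound starts from the anticommuting matrices with which Kunjwal, Heunen and Fritz [13] realize prescribed patterns of jointly measurable quantum observables. It also uses additive secret sharing, and the classical fact that averages over many tensor factors almost commute (see [14]).

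*Outline.* Section II states the problem. Section III contains the main result and its consequences for particular graphs. Section IV gives the low-dimensional example, and Section V lists open questions.

## II. Problem Formulation

*Notation.* The graph $\mathscr G=(\mathscr V,\mathscr E)$ is undirected and connected, with $\mathscr V=\{1,\dots,N\}$ and $N\ge2$. The neighbours of $i$ form the set $\mathscr N(i)$, and $\mathscr N[i]=\mathscr N(i)\cup\{i\}$. For $J\subseteq\mathscr V$, write $x_J=(x_j)_{j\in J}$, and let $Q[J]$ be the principal submatrix of $Q\in\mathbb R^{N\times N}$ indexed by $J$. Conditions on empty submatrices are void. The symbols $\circ$, $\otimes$, $\|\cdot\|$ and $\mathbb E$ denote the entrywise product, the Kronecker product, the spectral norm and the expectation. The derivative of a matrix function $W$ along a vector field $f$ is $\partial_fW$.

Consider the smooth network

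$$\dot x_i=f_i(x_{\mathscr N[i]})+B_i(x_i)u_i,\qquad x_i\in\mathbb R^{n_i},\ u_i\in\mathbb R^{m_i},\tag{1}$$

written compactly as $\dot x=f(x)+B(x)u$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$.

**Definition 1.** A *candidate* is a pair of smooth matrix functions $W(x)\in\mathbb R^{n\times n}$ and $Y(x)\in\mathbb R^{m\times n}$ such that $W=W^\top\succ0$ and, for every column $b$ of $B$,

$$\partial_bW-\tfrac{\partial b}{\partial x}W-W\tfrac{\partial b}{\partial x}^\top\equiv0.\tag{2}$$

For $\lambda\in\mathbb R$, its associated matrix is

$$T_\lambda=-\partial_fW+\tfrac{\partial f}{\partial x}W+W\tfrac{\partial f}{\partial x}^\top+BY+Y^\top B^\top+2\lambda W.\tag{3}$$

The candidate is *separable* if $W=\operatorname{diag}(W_i(x_i))$ and $Y=-\frac12RB^\top$, where $R=\operatorname{diag}(\rho_i(x_{\mathscr N[i]})I_{m_i})$.

The design in [1, Theorem 1] starts from a separable candidate with $T_\lambda\prec0$ and a uniformly bounded metric $W^{-1}$. It produces a nearest-neighbour tracking controller with rate $\lambda$. A general $Y$ is allowed here so that the lower bounds also cover the conditions of [2] and [4].

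A rate loss has to be measured against the strength of the interconnection. Let $A=(a_{ij})\in\mathbb R^{N\times N}$ be symmetric, with $a_{ij}>0$ on the edges and $a_{ij}=0$ elsewhere, including the diagonal. A separable candidate has *coupling bound* $A$ if

$$\big\|W_i^{-1/2}\tfrac{\partial f_i}{\partial x_j}W_j^{1/2}\big\|\le a_{ij}\qquad\text{for all }x\text{ and }i\ne j.\tag{4}$$

No bound is imposed on $\partial f_i/\partial x_i$.

**Definition 2.** A *cover* is a family $\mathscr C$ of subsets of $\mathscr V$, called *clusters*, such that every $\mathscr N[i]$ is contained in some cluster. The *interior* of a cluster $J$ is $J^\circ=\{i:\mathscr N[i]\subseteq J\}$. A candidate has a *$\mathscr C$-certificate of rate $\mu$* if there are symmetric $n\times n$ matrix functions $F_J$ such that, for all $x$,

$$-T_\mu(x)=\sum_{J\in\mathscr C}F_J(x_J),\qquad F_J(x_J)\succeq0.\tag{5}$$

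No regularity or sparsity is required of the $F_J$. The clique inequalities of [4] are thus a special case, and so are sparse matrix sums of squares of any degree.

The definition also covers scalar identities $-\eta^\top T_\mu(x)\eta=\sum_J\psi_J(x_J,\eta)$ with nonnegative polynomials $\psi_J$, such as those produced by the method of [5]. Indeed, each $\psi_J$ must vanish at $\eta=0$, and one half of its Hessian in $\eta$ at that point can serve as $F_J$.

**Problem 1.** Given $\mathscr G$, $A$ and $\mathscr C$, find a number $\ell$ such that:

P$_1$. Every network (1) that has a separable candidate satisfying (4) and $T_\lambda\prec0$ has a candidate with a $\mathscr C$-certificate of rate $\lambda-\ell$.

P$_2$. No smaller number has property P$_1$.

*Preliminaries.* The following matrix Positivstellensatz, due to Scherer and Hol [15, Theorem 2], is used in the lower bound.

**Proposition 1.** *Let $g_1,\dots,g_l$ be real polynomials in $y$, one of which is $c-|y|^2$ with $c>0$, and put $g_0=1$. If a symmetric polynomial matrix $P(y)$ is positive definite on $\{y:g_1(y)\ge0,\dots,g_l(y)\ge0\}$, then $P=\sum_{j=0}^lg_jG_j^\top G_j$ for some polynomial matrices $G_j$.*

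## III. Rate Loss of Cluster-wise Certificates

**Definition 3.** A diagonal matrix $D\in\mathbb R^{N\times N}$ is *admissible* if $(A-D)[J^\circ]\preceq0$ for every $J\in\mathscr C$. The *loss* of the cover is

$$\ell=\ell(A,\mathscr C)=\sup\{\lambda_{\max}(A-D):D\text{ admissible}\}.\tag{6}$$

Thus $\ell$ is the supremum of the growth rates of the positive linear systems $\dot\xi=(A-D)\xi$ whose restrictions to all interiors are stable. The main result is that this number solves Problem 1.

**Theorem 1.** *Let $\mathscr G$, $A$ and $\mathscr C$ be as in Section II, and let $\lambda>0$.*

1. *If a separable candidate for (1) satisfies (4) and $T_\lambda\preceq0$, then the same candidate has a $\mathscr C$-certificate of rate $\lambda-\ell$. Each $F_J$ is smooth and vanishes outside the rows and columns of the nodes in $J$. It is polynomial if $f$, $B$, $W$ and $R$ are polynomial.*

2. *For every $\varepsilon>0$ there is a network (1) on $\mathscr G$, with node dimensions depending on $A$, $\mathscr C$ and $\varepsilon$, that has the following properties.*
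   - *The field $f$ is real analytic and globally Lipschitz, and $B$ is constant.*
   - *The separable candidate $W=I$, $R=\rho I$ satisfies (4) and $T_\lambda\prec0$ for some constant $\rho$.*
   - *Every $\mathscr C$-certificate of every candidate, separable or not, has rate at most $\lambda-\ell+\varepsilon$.*

In particular, if $\lambda<\ell$, a network can satisfy the hypotheses of [1] with rate $\lambda$ and have no $\mathscr C$-certificate of any positive rate.

The proof uses three lemmas. The first expresses $\ell$ as a semidefinite program over partitions of unity. Let $\mathbf K$ be the set of $N\times N$ matrices $K=\sum_{J\in\mathscr C}K_J$ with unit diagonal, where each $K_J\succeq0$ vanishes outside $J^\circ\times J^\circ$. This set is convex and compact, and it contains $I$.

**Lemma 1.** $\displaystyle\ell=\min_{K\in\mathbf K}\lambda_{\max}(A-A\circ K)$. *In particular, $0\le\ell\le\lambda_{\max}(A)$.*

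*Proof.* Let $D$ be admissible and $K\in\mathbf K$. The Schur product theorem gives $K_J\circ(A-D)\preceq0$. Summing over $J$ yields $A\circ K\preceq D$, so $A-D\preceq A-A\circ K$. Hence $\ell$ is at most the minimum.

By the minimax theorem, the minimum equals

$$\max_{Z\succeq0,\ \operatorname{tr}Z=1}\ \min_{K\in\mathbf K}\operatorname{tr}\big(Z(A-A\circ K)\big).$$

Since $|K_{ij}|\le1$, the entries of $A-A\circ K$ are nonnegative. Also $Z_{ij}\le v_iv_j$, where $v_i=\sqrt{Z_{ii}}$. It therefore suffices to prove that $\min_Kv^\top(A-A\circ K)v\le\ell$ for unit vectors $v\ge0$. By continuity, all $v_i$ may be assumed positive.

Semidefinite programming duality gives

$$\max_{K\in\mathbf K}v^\top(A\circ K)v=\inf\Big\{\sum_iy_i:\ \big(\operatorname{diag}(y)-A\circ vv^\top\big)[J^\circ]\succeq0\ \text{ for all }J\Big\},$$

because the problem on the right is strictly feasible. Put $y_i=D_{ii}v_i^2$. After a diagonal congruence, the constraints say that $D$ is admissible, and the objective is $v^\top Dv$. Hence

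$$\min_Kv^\top(A-A\circ K)v=\sup_Dv^\top(A-D)v\le\ell.$$

Finally, $\ell\ge0$ because $A-A\circ K$ has zero trace, and $K=I$ gives $\ell\le\lambda_{\max}(A)$. ∎

The second lemma gives an obstruction that applies to all candidates at once.

**Lemma 2.** *Suppose that $x_i=(z_i,\theta_i)$ and that the network has the form $\dot z=\varphi(z,\theta)$, $\dot\theta=u$. Assume that $\varphi(0,\theta)=0$ and that $H(\theta):=-\frac{\partial\varphi}{\partial z}(0,\theta)$ is symmetric. Let $\theta$ be a random vector with finitely many values, and let $\Xi(\theta)$ be a symmetric matrix function such that, for some $\mu_0\in\mathbb R$,*

$$\mathbb E[\Xi\mid\theta_J]\succeq0\ \ (J\in\mathscr C),\qquad\mathbb E\,\Xi\ne0,\qquad\mathbb E[H\Xi]=\mu_0\,\mathbb E\,\Xi.\tag{7}$$

*Then every $\mathscr C$-certificate of every candidate has rate at most $\mu_0$.*

*Proof.* The columns of $B$ are the coordinate directions of $\theta$, so (2) says that $W$ does not depend on $\theta$. The $zz$-block of $W$ at $z=0$ is thus a constant matrix $\bar W\succ0$.

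At $z=0$ one has $f=0$ and $\partial f/\partial x=\operatorname{diag}(-H,0)$. The $z$-rows of $BY$ vanish. Consequently, the $zz$-block of (5) at $z=0$ reads

$$H\bar W+\bar WH-2\mu\bar W=\sum_J\bar F_J(\theta_J),\qquad\bar F_J\succeq0.$$

Multiply by $\Xi$, and take the trace and the expectation. Each term on the right becomes $\mathbb E\operatorname{tr}\big(\bar F_J\,\mathbb E[\Xi\mid\theta_J]\big)\ge0$. By the last identity in (7) and its transpose, the left side becomes $2(\mu_0-\mu)\operatorname{tr}(\bar W\,\mathbb E\,\Xi)$. This trace is positive, because $\mathbb E\,\Xi$ is positive semidefinite and nonzero. Hence $\mu\le\mu_0$. ∎

The third lemma is the main construction. It starts from a matrix that is positive semidefinite only on the interiors. It adds diagonal blocks that make the whole matrix almost positive semidefinite, but that contribute nothing to the last expectation in (7).

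**Lemma 3.** *Let $Q\in\mathbb R^{N\times N}$ be symmetric, with $Q[J^\circ]\succeq0$ for all $J\in\mathscr C$, and let $\varepsilon>0$. There are integers $d,q_1,\dots,q_N$ and symmetric $d\times d$ polynomial matrices $V_i(s_i)$ and $\sigma(s)$, where $s=(s_1,\dots,s_N)$ and $s_i\in\mathbb R^{q_i}$, with the following properties.*

*(a) If all entries of $s$ lie in $[-1,1]$, then $Q\otimes I_d+\operatorname{diag}(V_i(s_i))\succeq-\varepsilon I$.*

*(b) If the entries of $s$ are independent uniform signs, then, for all $J\in\mathscr C$ and $i\in\mathscr V$,*

$$\mathbb E[\sigma\mid s_{J^\circ}]\succeq0,\qquad\mathbb E\,\sigma=I_d,\qquad\mathbb E[V_i\sigma]=0.$$

*Proof.* Let $\mathscr S$ be the family of subsets of $\mathscr V$ that are contained in no interior. If $\mathscr S$ is empty, then $Q\succeq0$, and one can take $d=q_i=1$, $V_i=0$ and $\sigma=1$. Assume that it is not empty. Every $S\in\mathscr S$ has at least two elements, so $c_S=(|S|-1)^{-1/2}$ is well defined.

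*A scalar inequality.* Introduce a real variable $y_{S,i}$ for each $S\in\mathscr S$ and $i\in S$, and let $n_y$ be the number of these variables. Let $g_1,\dots,g_l$ be the polynomials

$$n_y-|y|^2\qquad\text{and}\qquad\sqrt{|S|}-\sum_{i\in S}y_{S,i}\quad(S\in\mathscr S),$$

and let $\Omega$ be the compact set on which they are all nonnegative. Define

$$h_i(y)=\sum_{S\ni i}(c_S-y_{S,i})^2.$$

For $y\in\Omega$, the set $\{i:h_i(y)=0\}$ is contained in an interior. Otherwise it would be some $S\in\mathscr S$, and then $\sum_{i\in S}y_{S,i}=|S|c_S>\sqrt{|S|}$.

It follows that $\sum_ih_i(y)\xi_i^2=0$ implies $\xi^\top Q\xi\ge0$. This sum is therefore bounded away from zero on the compact set where $y\in\Omega$, $|\xi|=1$ and $\xi^\top Q\xi\le-\varepsilon/2$. Hence, for a large constant $\beta>0$,

$$P(y):=Q+\beta\operatorname{diag}(h_i(y))+\tfrac\varepsilon2I\succ0\quad\text{on }\Omega.$$

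By Proposition 1,

$$P=\sum_{j=0}^lg_jG_j^\top G_j.\tag{8}$$

*Substitution of almost commuting matrices.* Let

$$\mathsf X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\mathsf Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

For $1\le j\le|S|$, the matrices $\mathsf Z^{\otimes(j-1)}\otimes\mathsf X\otimes I_2^{\otimes(|S|-j)}$ are symmetric, square to the identity and anticommute pairwise.

Fix an integer $k\ge1$. Let $\mathbb R^d$ be the tensor product of one copy of $(\mathbb R^2)^{\otimes|S|}$ for each pair $(S,t)$, with $S\in\mathscr S$ and $1\le t\le k$. Let $\Gamma_{S,t,i}$, $i\in S$, be the above matrices acting on the factor $(S,t)$. The vector $s_i$ has one entry $s_{S,t,i}$ for each $S\ni i$ and each $t$. Put

$$\gamma_{S,t,i}=s_{S,t,i}\Gamma_{S,t,i},\qquad\hat y_{S,i}=\frac1k\sum_{t=1}^k\gamma_{S,t,i}.$$

Let the entries of $s$ lie in $[-1,1]$. For $L\subseteq S$, anticommutation gives $(\sum_{i\in L}\gamma_{S,t,i})^2=\sum_{i\in L}s_{S,t,i}^2I$. Thus

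$$\Big\|\sum_{i\in L}\gamma_{S,t,i}\Big\|\le\sqrt{|L|}.\tag{9}$$

Every monomial of $P$ and of the $g_j$ involves at most one variable, so $P(\hat y)$ and $g_j(\hat y)$ are unambiguous. By (9), $\|\hat y_{S,i}\|\le1$ and $g_j(\hat y)\succeq0$ for all $j$. Matrices acting on different factors commute. The commutator of any two of the $\hat y_{S,i}$ is therefore a sum of at most $k$ terms of norm at most $2/k^2$, and its norm is at most $2/k$.

Substitute $\hat y$ in the entries of $G_j$, using a fixed order of the factors in each monomial, and call the result $\hat G_j$. Then

$$\sum_j\hat G_j^\top\big(I\otimes g_j(\hat y)\big)\hat G_j\succeq0.$$

By (8), the expansion of this sum is turned into $P(\hat y)$ by interchanging adjacent factors in its monomials. The coefficients and the number of interchanges depend on neither $k$ nor $s$. Each interchange alters a monomial by at most $2/k$ in norm. Hence $P(\hat y)\succeq-(C/k)I$, with $C$ independent of $k$ and $s$.

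Define

$$V_i(s_i)=\beta\Big(h_i(\hat y)-\frac{\nu_i}kI\Big),\qquad\nu_i=\sum_{S\ni i}(1-c_S^2).$$

Then

$$Q\otimes I_d+\operatorname{diag}(V_i)\succeq-\Big(\frac\varepsilon2+\frac{C+\beta\max_i\nu_i}{k}\Big)I,$$

and (a) holds for large $k$.

*The weight $\sigma$.* Set

$$\sigma(s)=\prod_{S,t}\Big(I+c_S\sum_{i\in S}\gamma_{S,t,i}\Big).$$

The factors are symmetric, commute with each other and involve disjoint sets of signs. Therefore, for $L\subseteq\mathscr V$,

$$\mathbb E[\sigma\mid s_L]=\prod_{S,t}\Big(I+c_S\sum_{i\in S\cap L}\gamma_{S,t,i}\Big).\tag{10}$$

Taking $L=\emptyset$ gives $\mathbb E\,\sigma=I$. If $L$ is an interior, then $|S\cap L|\le|S|-1$ for every $S\in\mathscr S$. By (9), every factor in (10) is then positive semidefinite, and so is their product.

Finally, fix $S$ and $i\in S$, and abbreviate $c=c_S$ and $\gamma_t=\gamma_{S,t,i}$. Apply (10) with $L=\{i\}$, and average out the factors belonging to sets other than $S$. This gives

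$$\mathbb E\big[(cI-\hat y_{S,i})^2\sigma\big]=\frac1{k^2}\sum_{t,t'}\mathbb E\Big[(cI-\gamma_t)(cI-\gamma_{t'})\prod_{\tau=1}^k(I+c\gamma_\tau)\Big].$$

The $\gamma_t$ commute, are independent, have mean zero and square to $I$. Hence

$$\mathbb E[(cI-\gamma_t)(I+c\gamma_t)]=0,\qquad\mathbb E[(cI-\gamma_t)^2(I+c\gamma_t)]=(1-c^2)I.$$

Only the terms with $t=t'$ remain, and the expectation equals $(1-c^2)I/k$. Summing over $S\ni i$ gives $\mathbb E[h_i(\hat y)\sigma]=\nu_iI/k$, that is, $\mathbb E[V_i\sigma]=0$. ∎

*Proof of Theorem 1.* There are three steps. The first builds the certificate of item 1. The second builds the network of item 2, and the third bounds the rate of its certificates.

*First step.* Let $K=\sum_JK_J$ attain the minimum in Lemma 1, and put $U=A-A\circ K$. This matrix is symmetric and entrywise nonnegative, and $\lambda_{\max}(U)=\ell$. The Perron vectors of its irreducible blocks together form a vector $p$ with positive entries such that $Up\le\ell p$.

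Write $T_{ij}$ for the blocks of $T_\lambda$. The block $T_{ii}$ depends only on $x_{\mathscr N[i]}$. For $i\ne j$,

$$T_{ij}=\Phi_{ij}+\Phi_{ji}^\top,\qquad\Phi_{ij}=\tfrac{\partial f_i}{\partial x_j}W_j,$$

and $\Phi_{ij}$ depends only on $x_{\mathscr N[i]}$.

For $\eta\in\mathbb R^n$, let $w_i=(\eta_i^\top W_i\eta_i)^{1/2}$. Define quadratic forms in $\eta$, indexed by clusters, by ordered pairs of adjacent nodes and by nodes:

$$\begin{aligned}\psi_J&=-\sum_{i,j\in J^\circ}(K_J)_{ij}\,\eta_i^\top T_{ij}\eta_j,\\
\psi_{ij}&=(1-K_{ij})\Big(a_{ij}\tfrac{p_j}{p_i}w_i^2+a_{ij}\tfrac{p_i}{p_j}w_j^2-2\eta_i^\top\Phi_{ij}\eta_j\Big),\\
\psi_i&=2\Big(\ell-\tfrac{(Up)_i}{p_i}\Big)w_i^2.\end{aligned}$$

The $N\times N$ matrix $(-\eta_i^\top T_{ij}\eta_j)$ is positive semidefinite because $T_\lambda\preceq0$, so $\psi_J\ge0$. By (4), $|\eta_i^\top\Phi_{ij}\eta_j|\le a_{ij}w_iw_j$, so $\psi_{ij}\ge0$. The choice of $p$ gives $\psi_i\ge0$. Moreover,

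$$\sum_J\psi_J=-\sum_{i,j}K_{ij}\eta_i^\top T_{ij}\eta_j,$$

$$\sum_{(i,j)}\psi_{ij}=2\sum_i\tfrac{(Up)_i}{p_i}w_i^2-\sum_{i\ne j}(1-K_{ij})\eta_i^\top T_{ij}\eta_j.$$

Since $K_{ii}=1$, the sum of all the forms is

$$-\eta^\top T_\lambda\eta+2\ell\,\eta^\top W\eta=-\eta^\top T_{\lambda-\ell}\,\eta.$$

The form $\psi_J$ involves only $(x_J,\eta_J)$. The forms $\psi_{ij}$ and $\psi_i$ involve only the nodes in $\mathscr N[i]$, and they can be assigned to any cluster containing that set. This gives (5). The blocks of each $F_J$ are constant linear combinations of the $T_{ij}$, $\Phi_{ij}$, $\Phi_{ij}^\top$ and $W_i$. Item 1 follows.

*Second step.* Choose an admissible $D$ and $\alpha\in(0,1)$ such that $Q=\alpha(D-A)$ satisfies $\lambda_{\min}(Q)\le-\ell+\varepsilon/3$. Apply Lemma 3 to $Q$ with tolerance $\varepsilon/3$. For $s$ with entries in $[-1,1]$,

$$H(s):=\big(\lambda+\tfrac{2\varepsilon}3\big)I+Q\otimes I_d+\operatorname{diag}(V_i(s_i))\succeq\big(\lambda+\tfrac\varepsilon3\big)I.\tag{11}$$

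The off-diagonal blocks of $H$ are $-\alpha a_{ij}I_d$. Choose $\kappa$ so large that $\Pi_i(s_i):=\kappa I-H_{ii}(s_i)\succeq I$ for all such $s$.

Node $j$ has state $(z_j,\theta_j)$, where $z_j\in\mathbb R^d$ and $\theta_j=(\theta_{j,i})_{i\in\mathscr N[j]}$ with $\theta_{j,i}\in\mathbb R^{q_i}$. The vector $\theta_{j,i}$ is the share of the parameter $s_i$ held by node $j$. With $\omega>0$ and the cosine taken entrywise, the network is

$$\begin{aligned}\dot z_i&=-\kappa z_i+\frac{\Pi_i(s_i)z_i}{\sqrt{1+z_i^\top\Pi_i(s_i)z_i}}+\alpha\sum_{j\in\mathscr N(i)}a_{ij}z_j,\\
\dot\theta_i&=u_i,\qquad\qquad s_i=\cos\Big(\omega\sum_{j\in\mathscr N[i]}\theta_{j,i}\Big).\end{aligned}\tag{12}$$

It is real analytic and has the form (1). Write its first line as $\dot z=\varphi(z,\theta)$, and let $\zeta_i\ge1$ be the square root in (12).

The derivative of the fraction with respect to $z_i$ is

$$\Pi_i/\zeta_i-\Pi_iz_iz_i^\top\Pi_i/\zeta_i^3\preceq\Pi_i.$$

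Thus $\partial\varphi/\partial z$ is symmetric and $\partial\varphi/\partial z\preceq-H(s)$, with equality at $z=0$. The derivative of the fraction with respect to an entry of $s_i$ is

$$\Pi_i'z_i/\zeta_i-\Pi_iz_i\,(z_i^\top\Pi_i'z_i)/(2\zeta_i^3),$$

where $\Pi_i'$ is the corresponding derivative of $\Pi_i$. Both expressions are bounded, because $|z_i|\le\zeta_i$. Hence $f$ is globally Lipschitz, and $\|\partial\varphi/\partial\theta\|\le C'\omega$ with $C'$ independent of $\omega$.

Choose $\omega$ so that $C'\omega\le(1-\alpha)a_{ij}$ on every edge. Then $\|\partial f_i/\partial x_j\|\le a_{ij}$ for $i\ne j$, which is (4) for $W=I$. With $R=\rho I$, inequality (11) gives

$$\tfrac12\eta^\top T_\lambda\eta\le-\tfrac\varepsilon3|\eta_z|^2+C'\omega|\eta_z||\eta_\theta|+\big(\lambda-\tfrac\rho2\big)|\eta_\theta|^2.$$

The right side is negative definite for large $\rho$.

*Third step.* Let the entries of $\theta$ be independent and uniform on $\{0,\pi/\omega\}$. The entries of $s$ are then independent uniform signs.

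Fix a cluster $J$. The vector $\theta_J$ determines $s_{J^\circ}$. If $i\notin J^\circ$, some share of $s_i$ is held outside $J$, and that share enters no other parameter. Conditionally on $\theta_J$, the entries of the vectors $s_i$ with $i\notin J^\circ$ are therefore still independent uniform signs. Hence

$$\mathbb E[\sigma\mid\theta_J]=\mathbb E[\sigma\mid s_{J^\circ}]\succeq0.$$

Let $v$ be a unit eigenvector of $Q$ for $\lambda_{\min}(Q)$, and put $\Xi=vv^\top\otimes\sigma(s)$. Then $\mathbb E[\Xi\mid\theta_J]\succeq0$ and $\mathbb E\,\Xi=vv^\top\otimes I_d$. The $(i,j)$ block of $\mathbb E[\operatorname{diag}(V_1,\dots,V_N)\,\Xi]$ is $v_iv_j\mathbb E[V_i\sigma]=0$. Consequently,

$$\mathbb E[H\Xi]=\mu_0\,\mathbb E\,\Xi,\qquad\mu_0=\lambda+\tfrac{2\varepsilon}3+\lambda_{\min}(Q)\le\lambda-\ell+\varepsilon.$$

Lemma 2 now gives the last assertion of item 2. ∎

Note that the network (12) is easy to control. The linear, fully decentralized law $u_i=u_i^*-\frac\rho2(\theta_i-\theta_i^*)$ tracks every solution $(x^*,u^*)$ with rate $\lambda$. The loss arises only when the certificate is split.

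Note also that the proof of Lemma 2 evaluates (5) at finitely many states. The lower bound therefore persists when the design is restricted to a compact box containing them.

The loss can be evaluated or estimated for the usual topologies. Below, $\varrho(\cdot)$ is the largest eigenvalue of the adjacency matrix of a graph.

**Corollary 1.** *The loss is zero if and only if $\mathscr V\in\mathscr C$. If $a_{ij}=a$ on every edge, the following also hold.*

1. *Let $\mathscr G$ be a ring and $3\le r<N$. If $\mathscr C$ contains all arcs of $r$ nodes and no cluster has more than $r$ nodes, then*
$$\ell=2a\Big(1-\cos\frac\pi{r-1}\Big).$$

2. *Let $\mathscr G$ be a tree with $N\ge3$, and let $\mathscr G'$ be obtained by deleting its leaves. If the clusters are the sets $\mathscr N[i]\cup\mathscr N[j]$ with $(i,j)\in\mathscr E$, then*
$$a\big(\varrho(\mathscr G')-1\big)\le\ell\le a\big(\varrho(\mathscr G)-1\big).$$

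3. *Let $\mathscr G$ be $\Delta$-regular, with second largest adjacency eigenvalue $\lambda_2$. If no cluster has more than $r$ nodes, then*
$$\ell\ge a(\Delta-\lambda_2)(1-r/N).$$

*Proof.* Taking $D$ to be a multiple of the identity in (6) gives

$$\ell\ge\lambda_{\max}(A)-\max_{J:\,J^\circ\ne\emptyset}\lambda_{\max}(A[J^\circ]).\tag{13}$$

If $\mathscr V\notin\mathscr C$, every interior is a proper subset of $\mathscr V$. The right side of (13) is then positive by the Perron–Frobenius theorem, since $A$ is irreducible. If $\mathscr V\in\mathscr C$, admissibility means $A-D\preceq0$, so $\ell=0$.

For item 1, every connected component of an interior is a path with at most $r-2$ nodes. The path with $r-2$ nodes has $\varrho=2\cos\frac\pi{r-1}$, so (13) gives the lower bound. For the upper bound, let $\phi$ be the unit Perron vector of that path. Place $K_J=\phi\phi^\top$ on the interior of each of the $N$ arcs, and take $K_J=0$ for the other clusters. The sum has $K_{ii}=1$ and $K_{i,i+1}=\sum_t\phi_t\phi_{t+1}=\cos\frac\pi{r-1}$. Lemma 1 completes the proof of this item.

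For item 2, the interior of $\mathscr N[i]\cup\mathscr N[j]$ consists of $i$, $j$ and possibly some leaves. Take $D_{ii}=a(1+\delta)$ on $\mathscr G'$, with $\delta>0$. Then $D-A$ is positive definite on the non-leaf part of each interior. By a Schur complement, $D$ is admissible once its entries on the leaves are large enough. Restricting $A-D$ to $\mathscr G'$ gives $\ell\ge a(\varrho(\mathscr G')-1-\delta)$, and $\delta$ is arbitrary.

For the upper bound in item 2, let $p$ be the Perron vector of $\mathscr G$. For each edge, place the positive semidefinite block

$$\frac1{\varrho(\mathscr G)}\begin{bmatrix}p_j/p_i&1\\1&p_i/p_j\end{bmatrix}$$

on $\{i,j\}$. The sum $K$ belongs to $\mathbf K$ and satisfies $A\circ K=A/\varrho(\mathscr G)$. Lemma 1 gives the bound.

For item 3, a unit vector $\xi$ supported on at most $r$ nodes satisfies

$$\frac{\xi^\top A\xi}a\le\lambda_2+(\Delta-\lambda_2)\frac{(\mathbf 1^\top\xi)^2}N\le\lambda_2+(\Delta-\lambda_2)\frac rN.$$

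The claim follows from (13). ∎

The cover in item 2 is that of [4, Theorem 4] when the physical and communication graphs are the same tree. If $\mathscr G'$ has a node of degree $\Delta$, then $\varrho(\mathscr G')\ge\sqrt\Delta$. The loss of the clique decomposition is thus not bounded by any constant multiple of the coupling.

By item 1, the cluster size that is necessary and sufficient to guarantee a loss of at most $\delta$ on all long rings is asymptotic to $\pi\sqrt{a/\delta}$ as $\delta\to0$.

## IV. Illustration

The nodes of (12) have large dimension. The following network shows that the order $r^{-2}$ on rings is reached with cubic nodes having three states and one input, as in the example of [1].

Let $r\ge3$ and let $N$ be a multiple of $2r$. The graph is a ring, and the clusters are its arcs of $r$ nodes. Call the nodes $r,2r,\dots,N$ *marked*. On these nodes, put $\chi_i=1$ and let $\Gamma_i$ be $\mathsf X$ and $\mathsf Z$ alternately. On the others, put $\chi_i=0$ and $\Gamma_i=0$. With $z_i\in\mathbb R^2$ and $\theta_i\in\mathbb R$, consider

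$$\dot z_i=z_{i-1}-2z_i+z_{i+1}-2\chi_i(\theta_iI-\Gamma_i)^2z_i,\qquad\dot\theta_i=u_i.\tag{14}$$

**Proposition 2.** *Let $\lambda_*=2\big(1-\cos\frac\pi{4(r+1)}\big)$. For every $\lambda\in(0,\lambda_*)$, the network (14) has a polynomial separable candidate with $W=I$ that satisfies $T_\lambda\prec0$ and (4) with $a=1$. No candidate has a $\mathscr C$-certificate of positive rate.*

*Proof.* The first equation of (14) is $\dot z=-H(\theta)z$, where $H$ is symmetric and

$$\xi^\top H\xi=\sum_i|\xi_{i+1}-\xi_i|^2+2\sum_i\chi_i|(\theta_iI-\Gamma_i)\xi_i|^2.$$

*First step: $H\succeq\lambda_*I$.* Split the ring at the marked nodes, and label the nodes of one segment $0,\dots,r$. Then $\xi^\top H\xi$ is the sum, over the segments, of

$$h=\sum_{t=0}^{r-1}|\xi_{t+1}-\xi_t|^2+|(\theta_0I-\Gamma_0)\xi_0|^2+|(\theta_rI-\Gamma_r)\xi_r|^2.$$

Let $(c_1,c_2)$ be the coordinates of $\xi_0$ in an orthonormal eigenbasis of $\Gamma_0$. Then

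$$|(\theta_0I-\Gamma_0)\xi_0|^2=(\theta_0-1)^2c_1^2+(\theta_0+1)^2c_2^2\ge2\min(c_1^2,c_2^2)=\tfrac12|\xi_0-O\xi_0|^2$$

for one of the reflections $O=\pm\Gamma_0$. The same bound holds at the other end of the segment with some $O'=\pm\Gamma_r$.

Extend $\xi_0,\dots,\xi_r$ to a sequence indexed by $\mathbb Z$ by repeated reflection:

$$\xi_{-1-t}=O\xi_t,\qquad\xi_{2r+1-t}=O'\xi_t.$$

Then $\xi_{t+2r+2}=O'O\xi_t$. Since $O$ and $O'$ anticommute, $(O'O)^2=-I$. Hence $\xi_{t+M}=-\xi_t$ with $M=4(r+1)$. The Fourier frequencies of such a sequence are odd multiples of $\pi/M$. Therefore

$$4h\ge\sum_{t=0}^{M-1}|\xi_{t+1}-\xi_t|^2\ge\lambda_*\sum_{t=0}^{M-1}|\xi_t|^2=4\lambda_*\sum_{t=0}^r|\xi_t|^2.$$

Summing over the segments gives $H\succeq\lambda_*I$.

*Second step: the candidate.* Let $e_i=-4\chi_i(\theta_iI-\Gamma_i)z_i$ be the derivative of $\dot z_i$ with respect to $\theta_i$. Take $W=I$ and

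$$\rho_i=1+2\lambda+\frac{|e_i|^2}{\lambda_*-\lambda}.$$

Young's inequality gives $\eta^\top T_\lambda\eta\le-(\lambda_*-\lambda)|\eta_z|^2-|\eta_\theta|^2$. The coupling in (14) is linear with unit gain, so (4) holds with $a=1$.

*Third step: the obstruction.* Let the $\theta_i$ be independent uniform signs, and put

$$\Xi=\mathbf 1\mathbf 1^\top\otimes\Big(I+\sum_i\theta_i\Gamma_i\Big).$$

Then $\mathbb E\,\Xi=\mathbf 1\mathbf 1^\top\otimes I\ne0$. Each cluster $J$ contains exactly one marked node $i$, so

$$\mathbb E[\Xi\mid\theta_J]=\mathbf 1\mathbf 1^\top\otimes(I+\theta_i\Gamma_i)\succeq0.$$

The Laplacian part of $H$ annihilates $\Xi$. The term of a marked node $i$ depends only on $\theta_i$, and $(\theta_iI-\Gamma_i)(I+\theta_i\Gamma_i)=0$ for $\theta_i=\pm1$. Hence $\mathbb E[H\Xi]=0$, and Lemma 2 applies with $\mu_0=0$. ∎

The network (14) thus loses at least $\lambda_*\sim\pi^2/(16r^2)$. By Theorem 1 and Corollary 1, no network with the same graph, coupling bound and clusters loses more than $\ell\sim\pi^2/r^2$, whatever the dimension of its nodes.

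## V. Conclusion & Perspectives

For undirected networks with bounded couplings, the worst-case cost of splitting the inequality of [1] into cluster-wise inequalities is the number $\ell(A,\mathscr C)$. An explicit partition of unity achieves it. Neither higher polynomial degrees nor non-separable metrics reduce it.

Two questions remain open. First, the exact value is approached with nodes of large dimension. For a fixed dimension, only its order on rings has been determined, up to an asymptotic factor of 16. Second, the lower bound concerns certificates of the form (5). It does not cover methods that pass auxiliary variables between clusters, or that prove only an approximate inequality for $\eta^\top T_\mu\eta$ on a bounded set. How far such methods can reduce the loss, while keeping the search for the metric convex and distributed, is not addressed here.
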